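# Broadcast Function Computation When One Source Is Binary

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder observes an i.i.d. pair of finite-alphabet sources $(X,Y)$ and sends one message to two decoders. The first knows $X$ and wants $f(X,Y)$, and the second knows $Y$ and wants $g(X,Y)$. Ravi and Dey found the optimal rate when both sources are binary or the functions are compatible, and gave a single-letter achievable rate $R_I$ in general. We prove a matching lower bound whenever *one* source is binary, for any finite alphabet of the other source, any joint distribution and any two functions. It holds for vanishing error, for any fixed error probability below one, and for zero-error variable-length codes. The optimal rate can be arbitrarily close to twice the cut-set bound, already for independent binary and ternary sources. The assumption on the alphabet is sharp: we construct a problem with $|\mathcal X|=3$ and $|\mathcal Y|=14$ whose optimal rate is strictly below $R_I$.

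## I. Introduction

In broadcast function computation with complementary side information, an encoder sees $n$ i.i.d. copies of a pair $(X,Y)$. From its message, a decoder holding $X^n$ must compute $Z_1=f(X,Y)$ at every position, and a decoder holding $Y^n$ must compute $Z_2=g(X,Y)$.

Ravi and Dey [1] showed that the cut-set bound $\max\{H(Z_1|X),H(Z_2|Y)\}$ is the optimal rate in two cases. In the first, $X$ and $Y$ are both binary. In the second, the functions are compatible, which includes $f=g$ (see also [2]). For all other problems they gave an achievable rate $R_I$, defined through the independent sets of a graph.

We determine the alphabet sizes $|\mathcal X|$ for which $R_I$ is always optimal. For $|\mathcal X|=2$ we prove a converse that matches $R_I$, with no condition on $Y$, $f$ or $g$ beyond finiteness. The cut-set bound does not extend in this way: with only three values of $Y$, it can be off by the largest possible factor, two. For $|\mathcal X|=3$ we give a problem in which coding over pairs of positions beats $R_I$.

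Sun and Jafar [3] studied a wider two-user model. They solved its linear case, showed that their entropic converse is not tight in general, and pointed to a $3\times3$ instance of the present problem as open. We do not settle that instance. Malak, Kumar and Deylam Salehi [4] recently gave graph-based schemes and multi-letter converses for any number of users. For the present model they record the two solved cases of [1]. Related two-decoder problems have been solved under an ordering of the side informations [5], [6] or for certain product sources [7]. We know of no earlier converse that covers an arbitrary problem with one binary source.

Our converse rests on showing that a certain matrix norm is multiplicative. This is in the spirit of the analytic approach to parallel repetition of Dinur and Steurer [8]. The key step was suggested by a classical fact about Blackwell's order [9]: two experiments on a binary hypothesis have a least upper bound, whereas experiments on three hypotheses need not [10]. Our ternary example comes from a two-letter violation of a dual inequality, as does the counterexample to Marton's bound in [11], though the constructions differ.

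Section II fixes the model and notation, Section III states the results, and Section IV proves them.

## II. Problem formulation and definitions

### A. Problem formulation

All alphabets are finite, logarithms are natural, and rates are in nats. A code of length $n$ has an encoder $M=\phi(X^n,Y^n)$ and two decoders, which estimate $Z_1^n$ from $(M,X^n)$ and $Z_2^n$ from $(M,Y^n)$. An error occurs if either estimate is wrong.

Let $R^*_\epsilon$ be the infimum of the rates of fixed-length codes with vanishing error probability. Let $R_0^*$ be the infimum of the expected length per symbol of prefix-free codes that never err. Then
$$R_0^*\le R^*_\epsilon, \tag{1}$$
because the encoder can foresee an error, flag it, and send the sources uncoded [3, Theorem 1]. We write
$$R_C=\max\{H(Z_1|X),H(Z_2|Y)\}.$$
The cut-set argument and two separate Slepian–Wolf codes give $R_C\le R^*_\epsilon\le 2R_C$.

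### B. Graph theoretic definitions

We call $x$ a row and $y$ a column. A set $w\subseteq\mathcal X\times\mathcal Y$ is *independent* if $f$ is constant on its part in each row and $g$ is constant on its part in each column. Within the support of $(X,Y)$, these are the independent sets of the modified rook's graph of [1]. Define
$$R_I=\min_{U}\ \max\{I(U;Y|X),\,I(U;X|Y)\},$$
where $U$ is a random independent set that contains $(X,Y)$. This is a finite-dimensional convex program. By [1, Theorem 3], every problem satisfies
$$R^*_\epsilon\le R_I. \tag{2}$$

We will attach weights to the cells $(x,y)$. Fix $s>1$ and put $\lambda=1/s$.

**Definition 1.** A *label* in row $x$ is a pair $(x,z)$ with $z\in\mathcal Z_1$. A nonnegative vector $u$ indexed by labels is *admissible* if it has at most one nonzero entry in each row. Its *mass* is $\|u\|^s=\sum_a u(a)^s$.

**Definition 2.** A *weighted problem* is a pair $f,g$ together with a nonnegative matrix $K$ on $\mathcal X\times\mathcal Y$. For a nonnegative vector $u$ and a column $y$, let
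$$[u]_y=\max_{z\in\mathcal Z_2}\ \sum_{x:\,g(x,y)=z}K(x,y)\,u(x,f(x,y)).$$
Let $N(K)$ be the maximum of $\sum_y[u]_y^s$ over admissible $u$ of mass one.

The map $u\mapsto[u]_y$ is monotone, subadditive and positively homogeneous. The product $K\otimes K'$ of two weighted problems has the product alphabets, the functions $(f,f')$ and $(g,g')$, and the weights $K(x,y)K'(x',y')$. Its labels are pairs of labels.

For a distribution $q$ on cells, we write
$$\eta(q)=\lambda H_q(Y|X)+(1-\lambda)H_q(X|Y).$$

## III. Main results

The first theorem gives the optimal rate of every problem with a binary source.

**Theorem 1.** *If $|\mathcal X|=2$ or $|\mathcal Y|=2$, then for every $p_{XY}$, $f$ and $g$,*
$$R_0^*=R_\epsilon^*=R_I.$$
*Moreover, the error probability of fixed-length codes at any rate below $R_I$ tends to one.*

When both sources are binary, this rate equals $R_C$ by [1]. One more symbol is enough to reach the opposite extreme. Let $h$ denote the binary entropy function.

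**Theorem 2.** *Let $X$ be a uniform bit. For small $\delta>0$, let $Y\in\{0,1,2\}$ be independent of $X$, with $\Pr\{Y=2\}=\delta$ and $\Pr\{Y=1\}=h(\delta)/\log 2$. Let*
$$f(x,y)=\mathbf 1\{y=2\},\qquad g(x,y)=x\,\mathbf 1\{y=1\}.$$
*Then $R^*_\epsilon/R_C\to2$ as $\delta\to0$.*

Finally, "binary" cannot be replaced by "ternary" in Theorem 1.

**Theorem 3.** *There is a problem with $|\mathcal X|=3$ and $|\mathcal Y|=14$ for which $R_0^*\le R^*_\epsilon<R_I$.*

## IV. Proofs of the results

### A. Proof of Theorem 1

**Remark 1.** The usual choice of auxiliary variable does not work. At position $i$, decoder 1 uses $M$ and all the other $X_j$, while decoder 2 uses $M$ and all the other $Y_j$. A variable containing all of these can reveal $(X_i,Y_i)$ even if $M$ is only a short checksum. We therefore work with the dual of $R_I$.

Lemmas 1–3 hold for all finite alphabets. The first is an instance of the standard duality between norms and entropies (cf. [12]).

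**Lemma 1.** *We have $\lambda\log N(K)=\max_q\{\eta(q)+\mathbb E_q\log K\}$, where $q$ ranges over distributions whose support is independent.*

*Proof.* For maps $\psi_1:\mathcal X\to\mathcal Z_1$ and $\psi_2:\mathcal Y\to\mathcal Z_2$, let $w(\psi_1,\psi_2)$ consist of the cells with $f(x,y)=\psi_1(x)$ and $g(x,y)=\psi_2(y)$. These sets are independent, and every independent set lies in one of them.

An admissible vector of mass one has the form $\mu(x)^\lambda\mathbf 1\{z=\psi_1(x)\}$ for a distribution $\mu$. Hölder duality gives
$$N(K)^\lambda=\max_{\psi_1,\psi_2,\mu,\nu}\ \sum_{(x,y)\in w(\psi_1,\psi_2)}K(x,y)\,\mu(x)^\lambda\,\nu(y)^{1-\lambda},$$
where $\nu$ is a distribution on $\mathcal Y$. By the Gibbs variational formula, the logarithm of the sum is the maximum of $H(q)+\mathbb E_q\log(K\mu^\lambda\nu^{1-\lambda})$ over $q$ on $w(\psi_1,\psi_2)$. The best $\mu,\nu$ are the marginals of $q$, and $H(q)-\lambda H_q(X)-(1-\lambda)H_q(Y)=\eta(q)$. ∎

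**Lemma 2.** *For a source with distribution $p$,*
$$R_I=\sup\{\eta(p)+\mathbb E_p\log K:\ s>1,\ N(K)\le1\}.$$

*Proof.* Let $R_\lambda=\min_U\{\lambda I(U;Y|X)+(1-\lambda)I(U;X|Y)\}$. Both informations are bounded and convex in $p(u|x,y)$. The minimax theorem and continuity in $\lambda$ give $R_I=\sup_{0<\lambda<1}R_\lambda$.

Let $F(q)$ be the supremum of $\sum_j\pi_j\eta(q_j)$ over all finite mixtures $q=\sum_j\pi_jq_j$ of distributions with independent supports. Since $\eta$ is concave, components with the same support may be merged. Hence $R_\lambda=\eta(p)-F(p)$.

If $N(K)\le1$, Lemma 1 gives $F(p)\le-\mathbb E_p\log K$. Conversely, $F$ is concave, and $p$ is in the relative interior of the simplex on its support. So there is a function $c$ with $F(q)\le\mathbb E_qc$ on that simplex and with equality at $p$. Put $K=e^{-c}$ on the support of $p$ and $K=0$ elsewhere. Lemma 1 gives $N(K)\le1$, and $\eta(p)+\mathbb E_p\log K=R_\lambda$. ∎

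The next lemma is the main step. It bounds the maximum and the sum of two admissible vectors by means of *one* family of scalar pairs. The mass of that family is limited by the overlap of the two vectors.

**Lemma 3.** *Let $N(K)\le1$, and let $u_0,u_1$ be admissible with masses $P_0,P_1$. Call a row shared if both vectors are nonzero in it, and let $O_i$ be the mass of $u_i$ in the shared rows. There are finitely many pairs $\alpha_j,\beta_j\ge0$ with*
$$\sum_j\alpha_j^s\le O_0,\qquad\sum_j\beta_j^s\le O_1, \tag{3}$$
*such that, for all $k_0,k_1\ge0$,*
$$\sum_y\max\{k_0[u_0]_y,k_1[u_1]_y\}^s\le k_0^sP_0+k_1^sP_1-\sum_j\min\{k_0\alpha_j,k_1\beta_j\}^s, \tag{4}$$
$$\sum_y[k_0u_0+k_1u_1]_y^s\le k_0^sP_0+k_1^sP_1+\sum_j\big((k_0\alpha_j+k_1\beta_j)^s-(k_0\alpha_j)^s-(k_1\beta_j)^s\big). \tag{5}$$

*Proof.* If no row is shared, take no pairs. Then (4) holds because a maximum is at most a sum, and (5) holds because $k_0u_0+k_1u_1$ is admissible. So assume $O_0,O_1>0$.

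*Choice of the pairs.* For $A,B\ge0$, define
$$D(A,B)=AP_0+BP_1-\sum_y\max\{A[u_0]_y^s,B[u_1]_y^s\},$$
$$L(A,B)=\min\{AO_0,\ BO_1,\ D(A,B)\}.$$
This minimum plays the role of the least upper bound of two binary experiments.

Since $N(K)\le1$, we have $D\ge0$. Thus $L(1,t)$ is a bounded, nonnegative, concave function of $t\ge0$, with finitely many linear pieces and $L(1,0)=0$. It is therefore nondecreasing and eventually constant. Let $\beta_j^s$ be the drop in its slope at the breakpoint $t_j$, and put $\alpha_j^s=t_j\beta_j^s$. By homogeneity,
$$L(A,B)=\sum_j\min\{A\alpha_j^s,B\beta_j^s\}. \tag{6}$$
Taking $t$ large and $t$ small in $L(1,t)\le\min\{O_0,tO_1\}$ gives (3). The inequality $L\le D$ at $(k_0^s,k_1^s)$ is (4).

*Reduction of (5).* Put $A_\theta=(s-1)(1-\theta)^{-s}$ and $B_\theta=(s-1)\theta^{-s}$. Then
$$1+\int_0^\sigma A_\theta\,d\theta=(1-\sigma)^{1-s},\qquad 1+\int_\tau^1B_\theta\,d\theta=\tau^{1-s}. \tag{7}$$
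For $\alpha,\beta\ge0$ we have
$$(\alpha+\beta)^s=\alpha^s+\beta^s+\int_0^1\min\{A_\theta\alpha^s,B_\theta\beta^s\}\,d\theta. \tag{8}$$
This is trivial if $\alpha\beta=0$. Otherwise it follows from (7) by splitting the integral at $\beta/(\alpha+\beta)$.

Inequality (5) is immediate if $k_0k_1=0$. For positive $k_0,k_1$, replacing $u_i$ by $k_iu_i$ replaces $L(A,B)$ by $L(k_0^sA,k_1^sB)$. By (6) and (8), it is enough to prove
$$\sum_y[u_0+u_1]_y^s\le P_0+P_1+\int_0^1L(A_\theta,B_\theta)\,d\theta. \tag{9}$$

*Four admissible vectors.* Let $e_i$ be the part of $u_i$ outside the shared rows, with mass $Q_i=P_i-O_i$. For $0<\sigma\le\tau<1$, set
$$v_0=u_0-\sigma e_0+(1-\tau)e_1,\qquad \bar v_0=u_0+(1-\tau)e_1,$$
$$v_1=u_1+\sigma e_0-(1-\tau)e_1,\qquad \bar v_1=u_1+\sigma e_0.$$
All four vectors are admissible. Also $v_0+v_1=u_0+u_1$, and $\bar v_i$ dominates both $u_i$ and $v_i$ entrywise. Subadditivity, (7) and (8) give
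$$[u_0+u_1]_y^s\le(1-\sigma)^{1-s}[v_0]_y^s+\tau^{1-s}[v_1]_y^s+\int_\sigma^\tau\min\{A_\theta[v_0]_y^s,B_\theta[v_1]_y^s\}\,d\theta.$$
Next,
$$\min\{A[v_0]_y^s,B[v_1]_y^s\}+\max\{A[u_0]_y^s,B[u_1]_y^s\}\le A[\bar v_0]_y^s+B[\bar v_1]_y^s.$$
To see this, bound the minimum by its term with the index opposite to one attaining the maximum, and use monotonicity.

Combine the last two displays, sum over $y$, and apply $N(K)\le1$ to the four vectors. The left side of (9) is then at most
$$(1-\sigma)^{1-s}\|v_0\|^s+\tau^{1-s}\|v_1\|^s+\int_\sigma^\tau\big(D(A_\theta,B_\theta)+A_\theta(1-\tau)^sQ_1+B_\theta\sigma^sQ_0\big)\,d\theta,$$
where
$$\|v_0\|^s=O_0+(1-\sigma)^sQ_0+(1-\tau)^sQ_1,\qquad \|v_1\|^s=O_1+\sigma^sQ_0+\tau^sQ_1.$$
By (7), the total coefficient of $Q_0$ is $(1-\sigma)+\sigma^s\sigma^{1-s}=1$. That of $Q_1$ is $\tau+(1-\tau)^s(1-\tau)^{1-s}=1$. The bound therefore equals
$$P_0+P_1+\int_0^\sigma A_\theta O_0\,d\theta+\int_\sigma^\tau D(A_\theta,B_\theta)\,d\theta+\int_\tau^1B_\theta O_1\,d\theta. \tag{10}$$

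*Choice of $\sigma$ and $\tau$.* The ratio $t=B_\theta/A_\theta$ decreases in $\theta$. Moreover, $L(1,t)$ is nondecreasing in $t$ and $L(1,t)/t$ is nonincreasing. So $L(A_\theta,B_\theta)$ equals $A_\theta O_0$ on an initial segment of $(0,1)$, equals $B_\theta O_1$ on a final segment, and equals $D(A_\theta,B_\theta)$ in between. The two segments lie on opposite sides of the point where $A_\theta O_0=B_\theta O_1$.

Take $\sigma$ and $\tau$ to be their inner endpoints, letting $\sigma\downarrow0$ or $\tau\uparrow1$ if a segment is empty. Then (10) gives (9). ∎

The binary assumption enters only in the next lemma.

**Lemma 4.** *Let $K$ have two rows and let $K'$ be arbitrary. If $N(K)\le1$ and $N(K')\le1$, then $N(K\otimes K')\le1$.*

*Proof.* Let $a$ range over the labels of $K$ in row 0, and $b$ over those in row 1. A column $y$ has *type* $(a,b)$ if $a=(0,f(0,y))$ and $b=(1,f(1,y))$. Write $k_i=K(i,y)$, and put
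$$\varphi_y(\alpha,\beta)=\begin{cases}k_0\alpha+k_1\beta,&g(0,y)=g(1,y),\\ \max\{k_0\alpha,k_1\beta\},&g(0,y)\ne g(1,y),\end{cases}$$
$$\Delta_{ab}(\alpha,\beta)=\sum_{y\text{ of type }(a,b)}\big(\varphi_y(\alpha,\beta)^s-(k_0\alpha)^s-(k_1\beta)^s\big).$$
For a label $(x,z)$, let $m_{(x,z)}=\sum_{y:f(x,y)=z}K(x,y)^s$. Apply $N(K)\le1$ to the vector with entries $\alpha$ at $a$ and $\beta$ at $b$. This gives
$$\Delta_{ab}(\alpha,\beta)\le(1-m_a)\alpha^s+(1-m_b)\beta^s. \tag{11}$$
In particular, $m_a,m_b\le1$.

Let $u$ be admissible for the product. Its slices $u_a=u(a,\cdot)$ and $u_b=u(b,\cdot)$ are admissible for $K'$. Denote their masses by $P_a$ and $P_b$. Let $O_{a|b}$ and $O_{b|a}$ be their respective masses in the rows that they share. Different slices $u_b$ occupy disjoint sets of rows, and so do different slices $u_a$. Hence
$$\sum_bO_{a|b}\le P_a,\qquad\sum_aO_{b|a}\le P_b. \tag{12}$$

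Suppose $y$ has type $(a,b)$. In the two cases defining $\varphi_y$, the value $[u]_{(y,y')}$ is respectively
$$[k_0u_a+k_1u_b]_{y'}\qquad\text{and}\qquad\max\{k_0[u_a]_{y'},k_1[u_b]_{y'}\}.$$
Apply Lemma 3 to $K'$, $u_a$ and $u_b$. The resulting pairs $(\alpha_j^{ab},\beta_j^{ab})$ serve all columns of this type at once. Using (4) and (5), then (11) and (3), and finally (12), we obtain
$$\begin{aligned}
\sum_{y,y'}[u]_{(y,y')}^s
&\le\sum_am_aP_a+\sum_bm_bP_b+\sum_{a,b}\sum_j\Delta_{ab}(\alpha^{ab}_j,\beta^{ab}_j)\\
&\le\sum_am_aP_a+\sum_bm_bP_b+\sum_{a,b}\big((1-m_a)O_{a|b}+(1-m_b)O_{b|a}\big)\\
&\le\sum_aP_a+\sum_bP_b=\|u\|^s.\qquad∎
\end{aligned}$$

*Proof of Theorem 1.* Achievability follows from (1) and (2). For the converse, assume by symmetry that $|\mathcal X|=2$. Fix $s>1$ and a matrix $K$ that is positive on the support of $p$ and satisfies $N(K)\le1$. Lemma 4 gives $N(K^{\otimes n})\le1$ for all $n$. Define
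$$\jmath(x,y)=\log K(x,y)-\lambda\log p(y|x)-(1-\lambda)\log p(x|y).$$
Under $p$, it has mean $\bar\jmath=\eta(p)+\mathbb E_p\log K$ and some finite variance $V$.

Take a code that is correct with probability $c>0$. Following the change-of-measure method [13], let $(\tilde X^n,\tilde Y^n)$ be the sources conditioned on correct decoding, and let $\tilde M$ be their message. Given $\tilde M$, the support of this pair is independent for the $n$-fold product. So Lemma 1 gives
$$\lambda H(\tilde Y^n|\tilde X^n,\tilde M)+(1-\lambda)H(\tilde X^n|\tilde Y^n,\tilde M)\le-\mathbb E\sum_i\log K(\tilde X_i,\tilde Y_i).$$
The conditioned law has relative entropy $\log(1/c)$ with respect to $p^{\otimes n}$. By the chain rule for relative entropy,
$$H(\tilde Y^n|\tilde X^n)\ge-\mathbb E\sum_i\log p(\tilde Y_i|\tilde X_i)-\log(1/c),$$
and likewise with the sources exchanged. Therefore
$$\begin{aligned}
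H(\tilde M)&\ge\lambda I(\tilde M;\tilde Y^n|\tilde X^n)+(1-\lambda)I(\tilde M;\tilde X^n|\tilde Y^n)\\
&\ge\mathbb E\sum_i\jmath(\tilde X_i,\tilde Y_i)-\log(1/c)\\
&\ge n\bar\jmath-\sqrt{nV/c}-\log(1/c).
\end{aligned}$$
The last step is the Cauchy–Schwarz inequality.

For fixed-length codes of rate below $\bar\jmath$, this forces $c\to0$. For zero-error prefix-free codes, $c=1$ and the expected length is at least $H(M)\ge n\bar\jmath$. By Lemma 2, $\bar\jmath$ can be taken arbitrarily close to $R_I$. ∎

### B. Proof of Theorem 2

Put $\rho=\Pr\{Y=1\}$, so that $R_C=h(\delta)=\rho\log2$. Let $U$ attain $R_I$. By Theorem 1, $R_I=R^*_\epsilon\le2R_C\to0$.

Let $T=\mathbf 1\{(1,1)\in U\}$. No independent set contains both $(0,1)$ and $(1,1)$, so $T=X$ whenever $Y=1$. On the other hand, $I(U;X|Y=0)\to0$. Fano's inequality and $\Pr\{Y=0\}\to1$ then give
$$\Pr\{T=X\mid Y\ne2\}\le\tfrac12+o(1).$$
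Since $X$ is independent of $Y$ and $(U,X)$ determines $Z_1$,
$$\begin{aligned}
R_I\ge I(U,X;Y)&\ge h(\delta)+(1-\delta)\,I(T\oplus X;Y\mid Y\ne2)\\
&\ge h(\delta)+\rho\log\frac1{\Pr\{T=X\mid Y\ne2\}}\ \ge\ (2-o(1))R_C.
\end{aligned}$$
In the second line we wrote the mutual information as an average of relative entropies and kept only the term $Y=1$. ∎

### C. Proof of Theorem 3

We first show that Lemma 4 fails with three rows, and then turn the failure into a code.

**Lemma 5.** *For some $s>1$ there are weighted problems $K$ and $K'$, of sizes $3\times8$ and $3\times4$, with $N(K\otimes K')>N(K)N(K')$.*

*Proof.* We specify a column by writing down $[u]_y$. This may be any nonnegative linear form, or the maximum of two such forms, provided the labels involved lie in distinct rows. The labels give the values of $f$, the coefficients give the weights, and $g$ records the form to which a cell belongs. Unused cells have weight zero.

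*A family of weighted problems.* Suppose we are given:

- a channel $W(y|a)$ on the labels, each output being reachable from at most one label per row;
- a price $\pi(a)$ for each label;
- a penalty $\Lambda(u)=\sum_j\min\{\ell_j(u),\ell_j'(u)\}$, where each pair of forms is of the kind just allowed.

Define $\kappa$ by the identity of linear forms
$$\sum_a\kappa(a)u(a)=\sum_a\big(\pi(a)-H(W(\cdot|a))\big)u(a)+\sum_j\big(\ell_j(u)+\ell'_j(u)\big).$$
For small $\delta>0$, put $s=1+\delta$ and take the columns
$$\sum_aW(y|a)(1-\delta\kappa(a))u(a)\quad\text{for each }y,\qquad \delta\max\{\ell_j(u),\ell_j'(u)\}\quad\text{for each }j.$$

Uniformly for bounded $t\ge0$, we have $t^s=t+\delta t\log t+o(\delta)$ and $(\delta t)^s=\delta t+o(\delta)$. Hence, uniformly for bounded $u$,
$$\sum_y[u]_y^s-\|u\|^s=\delta J(u)+o(\delta), \tag{13}$$
where the sum runs over all columns and
$$J(u)=\sum_{y}\mathsf h\big((u(a)W(y|a))_a\big)-\sum_a\pi(a)u(a)-\Lambda(u).$$
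Here $y$ runs over channel outputs, and $\mathsf h(t_1,\dots,t_k)=\sum_it_i\log\big((t_1+\dots+t_k)/t_i\big)$.

For a product of two such problems, columns made of two penalty columns contribute $O(\delta^2)$. The same expansion gives (13) with
$$\begin{aligned}
J_\otimes(u)={}&\sum_{y,y'}\mathsf h\big((u(a,c)W(y|a)W'(y'|c))_{a,c}\big)-\sum_{a,c}(\pi(a)+\pi'(c))u(a,c)\\
&-\sum_{y'}\Lambda\Big(\sum_cu(\cdot,c)W'(y'|c)\Big)-\sum_y\Lambda'\Big(\sum_au(a,\cdot)W(y|a)\Big).
\end{aligned}$$

We will use Gibbs' inequality in the form
$$\mathsf h(\omega,t)+t\log r\le-\omega\log(1-r)\qquad(0<r<1), \tag{14}$$
with equality at $t=\omega r/(1-r)$. Let $T$ be a large constant.

*The problem $K$.* Row 0 has the label $o$, row 1 has $a_1,a_2$, and row 2 has $b_1,b_2$. The channel has four outputs. It sends $a_1,a_2,b_1,b_2$ to distinct outputs and sends $o$ to a uniform output. The price of $o$ is zero, and the other prices are $\log2$. With $\omega=u(o)/4$, the penalty is
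$$\Lambda(u)=\sum_{i,j=1}^2\min\{\tfrac23\omega\log2,\ T(u(a_i)+u(b_j))\}.$$

Let $u$ be an admissible probability vector with entries $\alpha,\beta$ in rows 1 and 2. Put $\psi(t)=\min\{\frac23\omega\log2,Tt\}$. Then
$$\Lambda(u)=\psi(\alpha+\beta)+\psi(\alpha)+\psi(\beta)\ge\tfrac32(\psi(\alpha)+\psi(\beta)).$$
So $J(u)$ is at most the sum of $\mathsf h(\omega,t)-t\log2-\frac32\psi(t)$ over $t=\alpha$ and $t=\beta$. If $t\ge1/T$, this term is nonpositive by (14). Otherwise it is at most $\mathsf h(1,1/T)$. Thus
$$J(u)\le2\,\mathsf h(1,1/T). \tag{15}$$

*The problem $K'$.* Row 0 has the label $o'$, and row $i\in\{1,2\}$ has $c_i,d_i$. The channel has outputs $0,1,2$. It sends $c_i$ to $0$, sends $d_i$ to $i$, and sends $o'$ to a uniform output. The price of $o'$ is $\frac23\log5$, and the other prices are $\log\frac54$. The penalty is $\Lambda'(u)=T\min\{u(c_1),u(c_2)\}$.

Let $u$ be an admissible probability vector and put $\omega=u(o')/3$. The label $o'$ costs $2\omega\log5$. If at most one $c_i$ is used, the labels in rows 1 and 2 reach different outputs. By (14), each contributes at most $\omega\log5$, so $J'(u)\le0$.

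If $c_1,c_2$ are both used, call their entries $\alpha\ge\beta$, in either order. From $\mathsf h(\omega,\alpha,\beta)=\mathsf h(\omega,\alpha)+\mathsf h(\omega+\alpha,\beta)$ and (14), we get $J'(u)\le\mathsf h(1,\beta)-T\beta$. Applying (14) once more, in both cases
$$J'(u)\le-\log(1-e^{-T}). \tag{16}$$

*The product.* For $i=1,2$, set
$$u(o,o')=12,\qquad u(o,d_i)=16,\qquad u(a_i,c_i)=u(b_i,c_i)=\tfrac23.$$
These seven entries lie in distinct rows of the product, so $u$ is admissible. They sum to $140/3$. Every pair of outputs receives the amount $1$ from $(o,o')$. The terms of $J_\otimes(u)$ are as follows.

- Each of the eight output pairs with $y'\ne0$ also receives $4$, at price $\log\frac54$. By (14), it contributes $\log5$. Together these cancel the cost $8\log5$ of $(o,o')$.
- Each of the four pairs with $y'=0$ also receives $\frac23$, at price $\log\frac52$. It contributes $\log\frac53$.
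- The penalty $\Lambda$ vanishes for $y'\ne0$. For $y'=0$ we have $\omega=1$, so it is at most $\frac83\log2$.
- The penalty $\Lambda'$ vanishes, since each $y$ occurs with only one of $c_1,c_2$.

Hence, for every $T$,
$$J_\otimes(u)\ge4\log\tfrac53-\tfrac83\log2=\tfrac43\log\tfrac{125}{108}>0.$$
Put $\gamma_0=\frac1{35}\log\frac{125}{108}$. By (13), $N(K\otimes K')\ge1+\gamma_0\delta+o(\delta)$.

Choose $T$ so that the right sides of (15) and (16) are below $\gamma_0/3$. Since $\|u\|^s=1+O(\delta)$ for probability vectors, (13) gives $N(K)N(K')\le1+\frac23\gamma_0\delta+o(\delta)$. Any sufficiently small $\delta$ proves the lemma. ∎

The next lemma uses random permutations of the positions, an idea going back to Ahlswede's covering lemma [14].

**Lemma 6.** *Let $q$ be a distribution on $(\mathcal X\times\mathcal Y)^m$ whose support is independent for the $m$-fold product. Let $p$ be the average of its $m$ marginals. For the source $p$, we have $R^*_\epsilon\le\max\{r_1,r_2\}$, where*
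$$r_1=H_p(Y|X)-\tfrac1mH_q(Y^m|X^m),\qquad r_2=H_p(X|Y)-\tfrac1mH_q(X^m|Y^m).$$

*Proof.* Let $n=km$ and draw $(\tilde X^n,\tilde Y^n)\sim q^{\otimes k}$. Independently, draw the type of $n$ i.i.d. samples from $p$. Both types converge to $p$ as $k\to\infty$. So we can give the sequence the second type by changing an expected $o(n)$ positions. Let $E$ record these positions with their old and new symbols. Then $H(E)=o(n)$.

Apply an independent uniform permutation $\Pi$ to the modified sequence. The result $(X^n,Y^n)$ is i.i.d. with law $p$. Given $U=(\Pi,E)$, the sequences $X^n$ and $\tilde X^n$ determine each other, as do $Y^n$ and $\tilde Y^n$.

Because the support of $q$ is independent, $(U,X^n)$ determines $Z_1^n$ and $(U,Y^n)$ determines $Z_2^n$. Thus the conditional support of $(X^n,Y^n)$ given $U$ is an independent set. Moreover,
$$H(Y^n|X^n,U)=H(\tilde Y^n|\tilde X^n,E)\ge kH_q(Y^m|X^m)-o(n).$$
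Hence $I(U;Y^n|X^n)\le nr_1+o(n)$, and similarly $I(U;X^n|Y^n)\le nr_2+o(n)$. Replacing $U$ by the conditional support increases neither information. Now apply (2) to blocks of length $n$ and let $k\to\infty$. ∎

*Proof of Theorem 3.* Rescale the problems of Lemma 5 so that $N(K)=N(K')=1$. Let $K''$ have two columns, with weight one in rows 0 and 1 and weight zero in row 2. Let both $f$ and $g$ take distinct values on its four positive cells. Then $N(K'')=1$.

Place $K$, $K'$ and $K''$ side by side on the same three rows, with disjoint ranges for $f$. Call this $3\times14$ problem $\hat K$. An admissible vector splits into three admissible parts whose masses add, so $N(\hat K)\le1$. But $N(\hat K\otimes\hat K)\ge N(K\otimes K')>1$. By Lemma 1, some two-letter distribution $q^*$ with independent support satisfies
$$\gamma:=\eta(q^*)+\mathbb E_{q^*}\log(\hat K\otimes\hat K)>0.$$

Let $\bar q$ be the average of its two marginals. Take a rational $\tau\in(0,1)$ and a rational distribution $p_0$ on the four positive cells of $K''$. Define the source
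$$p=\tau\bar q+(1-\tau)p_0.$$
Apply Lemma 6 to a product of copies of $q^*$, filling a fraction $\tau$ of the positions, and a fixed sequence of type $p_0$. It gives
$$r_1=H_p(Y|X)-\tfrac\tau2H_{q^*}(Y^2|X^2),\qquad r_2=H_p(X|Y)-\tfrac\tau2H_{q^*}(X^2|Y^2).$$
Since $\log\hat K=0$ on the support of $p_0$, Lemma 2 yields
$$\lambda r_1+(1-\lambda)r_2=\eta(p)+\mathbb E_p\log\hat K-\tfrac{\tau\gamma}2\le R_I-\tfrac{\tau\gamma}2. \tag{17}$$

It remains to balance the two rates. As $\tau\to0$, the difference $r_1-r_2$ tends to $\log2$ if $p_0$ is uniform on the two positive cells of a row. It tends to $-\log2$ if $p_0$ is uniform on those of a column. Fix a rational $\tau$ small enough to keep these signs.

By continuity, some rational $p_0$ on the segment between these two choices has $|r_1-r_2|<\tau\gamma/2$. For this source, (1), Lemma 6 and (17) give
$$R_0^*\le R^*_\epsilon\le\max\{r_1,r_2\}<R_I.\qquad∎$$

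## References

[1] J. Ravi and B. K. Dey, "Broadcast function computation with complementary side information," arXiv:1610.00867, 2016.

[2] J. Ravi and B. K. Dey, "Function computation through a bidirectional relay," arXiv:1609.07923, 2016.

[3] H. Sun and S. A. Jafar, "On the capacity of computation broadcast," arXiv:1903.07597, 2019.

[4] D. Malak, V. Kumar K. P., and M. R. Deylam Salehi, "Graph-theoretic bounds for non-linear function computation broadcast," arXiv:2610.08202, 2026.

[5] C. Heegard and T. Berger, "Rate distortion when side information may be absent," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[6] R. Timo, T. J. Oechtering, and M. Wigger, "Source coding problems with conditionally less noisy side information," arXiv:1212.2396, 2012.

[7] S. Watanabe, "The rate-distortion function for product of two sources with side-information at decoders," arXiv:1105.2864, 2011.

[8] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. ACM STOC*, 2014.

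[9] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, pp. 265–272, 1953.

[10] N. Bertschinger and J. Rauh, "The Blackwell relation defines no lattice," arXiv:1401.3146, 2014.

[11] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[12] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.

[13] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[14] R. Ahlswede, "Coloring hypergraphs: A new approach to multi-user source coding, II," *J. Combin. Inform. System Sci.*, vol. 5, 1980.
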